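# The maximal effective diversity of robustly stable equilibria in large random ecosystems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random matrix theory predicts that population abundances have no bearing on whether a large community is stable. The prediction treats abundances as independent of the interactions, whereas in an assembled community both the species list and the abundances depend on them. Here we bound what any such dependence can achieve. We consider Lotka–Volterra systems whose interaction matrix is a fixed matrix $\bar A$, of arbitrary structure, plus independent subgaussian noise of standard deviation $\sigma$. We treat at once all growth rates and all equilibria whose stability survives very small changes of the interactions. At each such equilibrium, we prove that the set $K$ of common species satisfies $\sigma^2\|\bar A_K^{-1}\|_{\rm HS}^2\le1$, up to an explicit error that is small for large $K$. For negative semidefinite $\bar A$ and Gaussian noise, this condition determines the largest attainable Hill diversity of any positive order. It is asymptotic to the size of the largest set satisfying the condition, provided that this size exceeds a fixed power of the logarithms of the pool size, the interaction strength and the inverse margin. The formula contains both May's bound and the competitive exclusion bound. We also obtain the sharp diversity for Gaussian interactions with pairwise correlations, and a weaker result that needs no margin.

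## I. Introduction

Ecological theory offers two classical limits to the number of coexisting species. The first comes from niches: competitors cannot outnumber their resources, and cannot be too similar [1,2]. The second comes from complexity. May [3] found that $k$ species with self-regulation $d$ and random interactions of standard deviation $\sigma$ are unstable once $k>d^2/\sigma^2$, and the argument was later extended to correlated pairs of interactions [4].

Neither limit mentions abundances, although these enter the dynamics directly. In the generalized Lotka–Volterra model for a pool of $S$ species,

$$\frac{dx_i}{dt}=x_i\Big(r_i+\sum_jA_{ij}x_j\Big),$$

the community matrix at a positive equilibrium $x$ is $XA$, where $X=\operatorname{diag}(x)$. Gibbs, Grilli, Rogers and Allesina [5] studied this product using the cavity method and simulations. They concluded that, for large random $A$, the matrix $XA$ is stable exactly when $A$ is. Stone [6] reached a similar conclusion.

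The analytical part of [5] takes $X$ to be independent of $A$. The main objection to May's argument, however, is that nature correlates the two [7,8]. Such correlations can matter. Fisher and Fuller [9] proved that many unstable matrices are stabilized by a suitable $X$, and optimized heterogeneity improves the stability of many networks [10]. Studies of assembled communities commonly apply May's bound to the interactions among the survivors [11,12], even though the survivors and their abundances are functions of those interactions.

The goal of this work is to remove the independence assumption. We allow the growth rates, and hence the species list and all abundances, to be chosen after the interactions have been drawn. We obtain a necessary condition for robust stability that holds for any underlying network structure and does not involve the abundances. For symmetric competition, and for Gaussian interactions with pairwise correlations, it gives the exact limit on effective diversity to leading order.

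The closest earlier results describe the spectrum of one fixed matrix perturbed by noise [13–15]. In that setting, the Hilbert–Schmidt norm of a resolvent is known to locate the boundary of the spectrum, and the formula of [5] for uncorrelated interactions is an instance. Those results do not cover an $X$ that depends on the noise, and the boundary they give depends on $X$. Our main new tool is a rigidity lemma (Appendix D) that eliminates $X$ from the criterion.

## II. Constructing the equilibria for arbitrary growth rates

We write

$$A=\bar A+\sigma G. \tag{1}$$

The real matrix $\bar A$ holds the structure of the community, such as its self-regulation, niches or food web. All entries of $G$, including the diagonal ones, are independent copies of a fixed real subgaussian variable with mean zero and variance one. A parameter $\ell$ sets the precision, and we assume throughout that

$$\ell\ge\log S,\qquad \|\bar A\|\le\sigma e^{\ell}. \tag{2}$$

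For a set $K$ of species, $A_K$ is the corresponding principal submatrix.

Every nonzero $x\in[0,\infty)^S$ is an uninvadable equilibrium for some growth rates. It suffices to take $r_i=-(Ax)_i$ on the support $K$ of $x$, and $r_i<-(Ax)_i$ elsewhere. This equilibrium is linearly stable when all eigenvalues of $X_KA_K$ have negative real part. Ranging over all growth rates therefore amounts to ranging over all $x$.

We call $x$ **robustly stable** if $X_K(A_K+E)$ is stable for every real $E$ with $\|E\|\le\sigma e^{-\ell}$. This is a mild requirement. With $\ell=100\log S$, the tolerated changes are of relative size $S^{-100}$.

We measure effective diversity by the Hill numbers [16],

$$D_q(x)=\Big(\sum_ip_i^q\Big)^{1/(1-q)},\qquad p_i=x_i\Big/\sum_jx_j .$$

They are nonincreasing in $q$. They include the exponential of the Shannon entropy ($q\to1$) and the inverse Simpson index ($q=2$). We write $\mathcal D_q$ for the supremum of $D_q(x)$ over all robustly stable $x$.

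Finally, let $B$ be a $k\times k$ matrix with singular values $s_j$. Its **excess** $u(B)\in[0,k]$ is the least $u\ge0$ such that

$$\sum_{j=1}^k\frac1{u+s_j^2/\sigma^2}\le1. \tag{3}$$

The excess vanishes exactly when $B$ is invertible and $\sigma^2\|B^{-1}\|_{\rm HS}^2\le1$. For $B=-dI$ it equals $(k-d^2/\sigma^2)_+$, the number of species beyond May's bound.

"With high probability" means with probability tending to one as $S\to\infty$, uniformly in $\bar A,\sigma,\ell$ subject to the stated assumptions.

## III. A necessary condition for stability that does not depend on abundances

For $t\ge0$, let $K_t=\{i:x_i\ge e^{-t}\max_jx_j\}$ be the set of species within a factor $e^t$ of the commonest.

**Theorem 1.** *Assume (1) and (2). With high probability, for every robustly stable $x$ and every $t\ge0$,*

$$u(\bar A_{K_t})\le C\,\ell\,(t+\ell)\,m^{7/8}+2\sqrt{k(m-k)}, \tag{4}$$

*where $k=|K_t|$ and $m=|K_{t+32\ell}|$. The constant $C$ depends only on the law of the entries of $G$.*

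If $x$ has support $K$, and $\kappa$ is the ratio of its largest to its smallest positive entry, then taking $t=\log\kappa$ gives

$$u(\bar A_K)\le C\ell(\ell+\log\kappa)|K|^{7/8}.$$

The left side contains neither the abundances nor the realization of the noise. Suppose, for example, that $u(\bar A)\ge\delta S$ for a fixed $\delta>0$, and that $\ell=O(\log S)$. Then no growth rates make the whole pool robustly stable unless $\kappa\ge\exp(cS^{1/8}/\log S)$.

The second term of (4) can always be made small by moving the threshold $t$.

**Corollary 1.** *Fix $\varepsilon>0$. With high probability the following holds for every $N\ge\ell^{32}$. If $x$ is robustly stable and $|K_{N^{1/16}}|\ge N$, then $u(\bar A_{K_t})\le\varepsilon|K_t|$ for some $t\ge N^{1/16}$.*

The proof has two parts. Robust stability makes $\log|\det(zX^{-1}-A)|$ harmonic in the right half-plane. Simultaneously for all $X$, this function is close to a deterministic maximum, attained at the excess of $zX^{-1}-\bar A$ (Appendix C).

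We then show that such a maximum can be nearly harmonic only if its maximizer is nearly constant (Appendix D). The excess is zero for large $z$. It must therefore remain small as $z$ approaches zero, where $X$ drops out.

## IV. Tuned abundances do not raise the effective diversity of competitive and elliptic communities

Competition for shared resources, or through a positive definite niche kernel, gives $\bar A=-\Gamma$ with $\Gamma$ symmetric and positive semidefinite. Define

$$N_*=\max\big\{|K|:\ \Gamma_K\text{ is invertible and }\sigma^2\operatorname{tr}\Gamma_K^{-2}\le1\big\}. \tag{5}$$

**Theorem 2.** *Assume (1) and (2), with $\bar A=-\Gamma$ as above. Fix $q>0$ and $\delta\in(0,1)$, and put $N=\max(N_*,\ell^{32})$.*

*(i) With high probability, every robustly stable $x$ satisfies $|K_{N^{1/16}}|\le(1+\delta)N$ and $D_q(x)\le(1+\delta)N$.*

*(ii) If $G$ is Gaussian and $N_*\ge\ell^{32}$, then with high probability some robustly stable $x$ consists of at least $(1-\delta)N_*$ equally abundant species.*

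*Under the assumptions of (ii), therefore, $\mathcal D_q/N_*\to1$ in probability.*

The community in (ii) is chosen without looking at the noise. To leading order, nothing is gained by adapting the species list or the abundances to it.

Formula (5) joins the two classical limits. For $\Gamma=dI$ it gives $N_*=\min(S,\lfloor d^2/\sigma^2\rfloor)$, which is May's bound. If the species compete for $R$ resources, then $\Gamma$ has rank at most $R$, and so $N_*\le R$. Gaussian noise makes $A$ invertible and thereby removes the usual algebraic reason for competitive exclusion. Theorem 2 shows that the bound nevertheless persists for effective diversity. Between these cases, small eigenvalues of $\Gamma_K$ measure similarity among species, and (5) states how much similarity a given noise level permits.

Theorem 1 also covers the Gaussian form of the ensemble of [4,5], with mean $\mu$, standard deviation $\sigma_0$ and pairwise correlation $\rho\in(-1,1)$. Let $Z$ and $G$ be independent standard Gaussian matrices. Put $H=(Z\pm Z^T)/\sqrt2$, using the sign of $\rho$, and take in (1)

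$$\bar A=-dI+\mu\mathbf 1\mathbf 1^T+\sigma_0\sqrt{|\rho|}\,H,\qquad \sigma=\sigma_0\sqrt{1-|\rho|}. \tag{6}$$

**Theorem 3.** *Fix $\rho\in(-1,1)$, $q>0$ and $\delta>0$. In model (6), assume that $d>0$, $\ell\ge\log S$, $d+|\mu|S\le\sigma e^\ell/2$, and*

$$N_\rho:=\min\Big(S,\frac{d^2}{\sigma_0^2(1+\rho)^2}\Big)\ge\ell^{32}.$$

*Then $\mathcal D_q\le(1+\delta)N_\rho$ with high probability. If $\mu=0$, then $\mathcal D_q/N_\rho\to1$ in probability.*

## V. Equilibria without a margin of stability

Stability alone does not bound the number of species present. Fisher and Fuller [9] showed that if all leading principal minors of $-A_K$ are positive in some order, then $X_KA_K$ is stable for some positive diagonal $X_K$.

To apply this, take $\bar A=-dI$ with $d\ge0$ and $G$ Gaussian. Examine the species in turn, and keep one whenever the enlarged minor is positive. The ratio of the new minor to the old one is symmetric about $d$, so each species is kept with conditional probability at least $1/2$. With high probability, there is thus a stable equilibrium with at least $(1/2-o(1))S$ species, however small $d/\sigma$ is.

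The next result shows that abundances with bounded ratios cannot stabilize a whole pool beyond the threshold, even with an arbitrarily small margin.

**Theorem 4.** *Fix $\delta\in(0,1)$. In model (1), suppose that*

$$-\tfrac12(\bar A+\bar A^T)\succeq\delta\sigma\sqrt S\,I,\qquad\|\bar A\|\le\sigma\sqrt S/\delta,\qquad\sigma^2\|\bar A^{-1}\|_{\rm HS}^2\ge1+\delta .$$

*There is $c>0$ such that, with high probability, every $x\in(0,\infty)^S$ for which $XA$ is stable satisfies $\max_ix_i/\min_ix_i\ge c\log S$.*

For small enough $\delta$, these assumptions hold in May's model with $d=a\sigma\sqrt S$ and any fixed $a\in(0,1)$.

## VI. Discussion

Gibbs et al. [5] argued that unequal abundances offer no escape from May's bound. We have proved a worst-case form of this claim for the effective diversity of robustly stable equilibria. It requires no independence between abundances and interactions, and so it applies whatever process assembled the community.

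Structure, in contrast, does matter. For symmetric competition, formula (5) gives the largest effective diversity that any choice of growth rates can support. For general $\bar A$, Theorem 1 gives a necessary condition, which we do not claim to be sufficient.

The results are asymptotic, and we have not optimized the exponents $7/8$ and $32$. They concern equilibria, and say nothing about coexistence along cycles or chaotic orbits. For margins below $\sigma e^{-\ell}$, we prove only Theorem 4.

## Appendix A: Notation and goals

Except in Appendix G, we take $\sigma=1$. Constants $c,C>0$ may change from line to line, and $S$ is large. Put $\beta=e^{2\ell}$. We work on the event $\|A\|\le\beta$, which has high probability. On the support of $x$ we write $Y=X^{-1}$. The least singular value is denoted by $s_{\min}$.

For a complex square matrix $B$, define

$$\psi(w,B)=\tfrac12\log\det(w+BB^*)-\tfrac w2,\qquad \Psi(B)=\max_{w\ge0}\psi(w,B).$$

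The function $\psi$ is concave in $w$, and by (3) its maximum is attained at $w=u(B)$. Set

$$\Pi(B)=u(B)\big(u(B)+BB^*\big)^{-1}.$$

Then $\operatorname{tr}\Pi(B)=u(B)$. If $u(B)=0$, then $\Pi(B)=0$ and $\Psi(B)=\log|\det B|$.

Appendices B–D contain three lemmas, which are combined in Appendix E. Appendices F–H prove Theorems 2–4.

## Appendix B: From the margin to the resolvent

**Lemma 1.** *Let $x$ be robustly stable with support $K$, and let $\operatorname{Re}z\ge0$. If $J\subseteq K$ is nonempty and $|z|/x_i\ge\beta^8/10$ for all $i\in K\setminus J$, then $s_{\min}(zY_J-A_J)\ge\beta^{-6}$.*

*Proof.* We first treat $J=K$ and drop the subscripts. Put $\epsilon=e^{-\ell}$. Let $v$ be a unit vector, and set $b=(zY-A)v$ and $s=\|b\|$. After multiplying by a phase, we can write $v=v'+iv''$ with real orthogonal vectors satisfying $\|v'\|\ge\|v''\|$.

If $v''\ne0$, the real matrix

$$E=\frac{(\operatorname{Re}b)\,v'^T}{\|v'\|^2}+\frac{(\operatorname{Im}b)\,v''^T}{\|v''\|^2}$$

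has norm at most $s/\|v''\|$, and $X(A+E)v=zv$. Hence $\|v''\|\le s/\epsilon$ in all cases. The vector $f=zYv=Av+b$ therefore satisfies $\|\operatorname{Im}f\|\le2\beta s/\epsilon$.

Write $z=|z|e^{i\varphi}$ with $|\varphi|\le\pi/2$. Since $\operatorname{Im}(f_j\bar v_j)=|f_j||v_j|\sin\varphi$, we have

$$|1-e^{i\varphi}|\min(|v_j|,|f_j|)\le\sqrt2\,|\sin\varphi|\min(|v_j|,|f_j|)\le\sqrt2\,\big(|\operatorname{Im}f_j|+|v_j''|\big).$$

Put $\tilde v_j=e^{i\varphi}v_j$ when $|v_j|\le|f_j|$, and $\tilde v_j=v_j$ otherwise. Then $\tilde v$ is a unit vector, and both $\tilde v-v$ and $|z|Y\tilde v-f$ have norm at most $C\beta s/\epsilon$. It follows that $\|(|z|Y-A)\tilde v\|\le C\beta^2s/\epsilon$.

The real matrix $|z|Y-A$ has least singular value at least $\epsilon$. Otherwise, a real perturbation of rank one would create the eigenvalue $|z|$. Thus $s\ge\epsilon^2/(C\beta^2)\ge\beta^{-5}$.

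For general $J$, consider the Schur complement of $zY_K-A_K$ onto $J$. Its inverse is a block of $(zY_K-A_K)^{-1}$, so its least singular value is at least $\beta^{-5}$. It differs from $zY_J-A_J$ by at most $20\beta^2/\beta^8$ in norm, and the claim follows. ∎

## Appendix C: The determinant for all abundances at once

Replacing a determinant by a regularized one is a standard device for non-normal matrices [17]. Here we need the approximation to hold uniformly over subsets and diagonal shifts.

**Lemma 2.** *With high probability the following holds for every set $J$ of $m\ge1$ species and every complex diagonal $W$ with $\|W\|\le e^\beta$. If $s_{\min}(W-A_J)\ge\beta^{-6}$, then*

$$\big|\log|\det(W-A_J)|-\Psi(W-\bar A_J)\big|\le C\ell^2m^{3/4}.$$

*Proof.* Truncate the entries of $G$ at $\ell$, then center and rescale them. With high probability this changes $G$ by at most $e^{-c\ell^2}$ in norm, and the log-determinants in question by $o(1)$. We may therefore assume that $|G_{ij}|\le2\ell$, with $\beta^{-7}$ in place of $\beta^{-6}$. The bound $\|A\|\le\beta$ then holds surely.

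Put $B=W-\bar A_J$, $P=B-G_J$ and $\eta=\ell m^{-1/4}$. For $\theta\in\{m\eta^2,4m\eta^2\}$, let

$$F_\theta=\tfrac12\log\det(\theta+PP^*).$$

*Step 1: an exact mean.* With $\gamma$ a standard complex Gaussian variable,

$$\mathbb E\det(\theta+PP^*)=\mathbb E\det\big(|\sqrt\theta+\gamma|^2+BB^*\big). \tag{7}$$

Identities of this type are known for Gaussian matrices [18]. To check it here, expand the left side in squared minors of $P$, and expand each minor in the entries of $G$. The resulting monomials are orthonormal. A squared minor of $B$ of size $m-n$ therefore receives the weight

$$\sum_j\binom nj^2j!\,\theta^{n-j}=\mathbb E|\sqrt\theta+\gamma|^{2n},$$

which proves (7).

These weights increase with $\theta$. Hence (7) is at least

$$\int_{u(B)}^\infty e^{-w}\det(w+BB^*)\,dw\ge e^{2\Psi(B)}.$$

In the other direction, with $\lambda=1+\eta$,

$$\det(w+BB^*)\le\lambda^me^{2\Psi(B)+w/\lambda},\qquad \mathbb Ee^{|\sqrt\theta+\gamma|^2/\lambda}=(1+\eta^{-1})e^{\theta/\eta}.$$

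Since $\eta^{-1}\le m\eta$, we obtain

$$\Psi(B)\le\tfrac12\log\mathbb Ee^{2F_\theta}\le\Psi(B)+3m\eta. \tag{8}$$

*Step 2: concentration.* We follow [19]. Let $f(s)=\frac12\log(\theta+s^2)$, and write $f=f_1-f_2$, where $f_1'(s)=f'(\min(s,\sqrt\theta))$. Both $f_i$ are convex and nondecreasing, with Lipschitz constant $1/(2\sqrt\theta)$. Each sum $\sum_jf_i(s_j(P))$ is therefore convex in $G_J$, and $1/\eta$-Lipschitz in the Hilbert–Schmidt norm.

Talagrand's inequality for convex Lipschitz functions of independent bounded variables [20] gives

$$\mathbb P(|F_\theta-\mathbb EF_\theta|>y)\le Ce^{-cy^2\eta^2/\ell^2}.$$

Since $\ell^2/\eta^2\le m\eta$, this and (8) imply $|\mathbb EF_\theta-\Psi(B)|\le Cm\eta$. Moreover, a deviation of size $m\eta$ has probability at most $Ce^{-cm\ell^2}$.

*Step 3: uniformity.* Suppose that $|W'_{ii}-W_{ii}|\le\beta^{-2}\max(1,|W_{ii}|)$ for all $i$. Then $W'=(I+D)W+D'$ with $\|D\|,\|D'\|\le\beta^{-2}$, and

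$$W'-A_J=(I+D)(W-A_J)+DA_J+D'.$$

Each singular value changes by a factor $1+O(\beta^{-2})$ and an additive term $O(\beta^{-1})$. Thus $F_\theta$ and $\mathbb EF_\theta$ change by $O(1)$.

A net of this precision for the disc of radius $e^\beta$ needs at most $C\beta^5$ points. For each $m$, there are then at most $e^{C\ell m}$ pairs $(J,W)$ to consider. By a union bound, with high probability

$$|F_\theta-\Psi(B)|\le Cm\eta$$

for all $J$, all $W$ and both values of $\theta$.

*Step 4: removing the regularization.* Let $\theta=m\eta^2$. For $s\ge\beta^{-7}$,

$$\log(1+\theta/s^2)\le C\ell\,\log\frac{4\theta+s^2}{\theta+s^2}.$$

For $s^2\ge\theta$, this holds without the factor $C\ell$. For $s^2<\theta$, the left side is at most $C\ell$, and the logarithm on the right is at least $\log(5/2)$. Summing over the singular values gives

$$0\le F_\theta-\log|\det P|\le C\ell\,(F_{4\theta}-F_\theta)\le C\ell m\eta=C\ell^2m^{3/4}.\qquad∎$$

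## Appendix D: Rigidity of the excess

**Lemma 3.** *Let $0<R_0<R_1$, and let $B(z)$ be a holomorphic square matrix on*

$$\Omega=\{\operatorname{Re}z>0,\ e^{-2}R_0<|z|<eR_1\}.$$

*Suppose that $h$ is harmonic on $\Omega$ and that $|h(z)-\Psi(B(z))|\le\Delta$ there. Then some $z_*\in\Omega$ with $|z_*|\le R_0$ satisfies*

$$\|\Pi(B(z_*))-\Pi(B(R_1))\|_{\rm HS}\le32\big(1+\log(R_1/R_0)\big)\sqrt\Delta .$$

*Proof.* Write $\Psi(z)$, $\Pi(z)$ and $u(z)$ for the values at $B(z)$. Fix $z_0\in\Omega$, and put $u_0=u(z_0)$ and

$$L(z)=[\,B(z),\ \sqrt{u_0}\,I\,].$$

Let the columns of $Q$ be an orthonormal basis of the range of $L(z_0)^*$. The function

$$\phi(z)=\log|\det(L(z)Q)|-u_0/2$$

is subharmonic, and $\phi(z_0)=\Psi(z_0)$. We claim that

$$\Psi(z)-\phi(z)\ge\tfrac18\|\Pi(z)-\Pi(z_0)\|_{\rm HS}^2. \tag{9}$$

If $u_0=0$ and $B(z)$ is singular, the left side is infinite. Otherwise, set $\tilde\Pi(z)=u_0(u_0+B(z)B(z)^*)^{-1}$. This is the lower right block of the orthogonal projection onto the range of $L(z)^*$.

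Let $\vartheta_j$ be the principal angles between that range and the range of $Q$. The two projections have squared Hilbert–Schmidt distance $2\sum_j\sin^2\vartheta_j$. Therefore

$$\psi(u_0,B(z))-\phi(z)=-\sum_j\log\cos\vartheta_j\ge\tfrac12\sum_j\sin^2\vartheta_j\ge\tfrac14\|\tilde\Pi(z)-\Pi(z_0)\|_{\rm HS}^2. \tag{10}$$

Next, let $u=u(z)$, let $s_j$ be the singular values of $B(z)$, and put $y_j=(u_0+s_j^2)/(u+s_j^2)$. By (3), $\sum_j(y_j-1)\le u_0-u$, with equality if $u>0$. Hence

$$\Psi(z)-\psi(u_0,B(z))\ge\tfrac12\sum_j(y_j-1-\log y_j)\ge\tfrac14\sum_j\frac{(y_j-1)^2}{\max(1,y_j)^2}\ge\tfrac14\|\Pi(z)-\tilde\Pi(z)\|_{\rm HS}^2. \tag{11}$$

The last step uses

$$\Big|\frac u{u+s_j^2}-\frac{u_0}{u_0+s_j^2}\Big|\le\frac{|u-u_0|}{\max(u,u_0)+s_j^2}=\frac{|y_j-1|}{\max(1,y_j)}.$$

Adding (10) and (11) proves (9).

Now use the coordinate $\zeta=\log z$, and average (9) over the unit disc centered at $\log z_0$, assuming that it lies in $\log\Omega$. The average of $\Psi$ is at most $h(z_0)+\Delta\le\Psi(z_0)+2\Delta$. The average of $\phi$ is at least $\Psi(z_0)$. So the average of $\|\Pi(z)-\Pi(z_0)\|_{\rm HS}^2$ is at most $16\Delta$. Every subdisc of radius $1/4$ therefore contains a point where

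$$\|\Pi(z)-\Pi(z_0)\|_{\rm HS}\le16\sqrt\Delta.$$

Start from $\zeta_0=\log R_1$, and use this repeatedly to choose $\zeta_j$ within distance $1/4$ of $\log R_1-j/2$. Stop at the first $j$ with $\log R_1-j/2\le\log R_0-1/4$. All the unit discs used lie in $\log\Omega$, because $5/4<\pi/2$. There are at most $2+2\log(R_1/R_0)$ steps, and the triangle inequality completes the proof. ∎

## Appendix E: Proof of Theorem 1 and Corollary 1

Work on the event of Lemma 2, and normalize $\max_ix_i=1$. We may assume $t\le S$, since otherwise (4) is trivial. Put

$$\Lambda=\beta^8=e^{16\ell},\quad K=K_t,\quad J=K_{t+32\ell},\quad R_0=e^{-t}/\Lambda,\quad R_1=\Lambda,\quad B(z)=zY_J-\bar A_J .$$

For $z\in\Omega$, every species present but outside $J$ has $|z|/x_i\ge\Lambda/10$. By Lemma 1, the function $h(z)=\log|\det(zY_J-A_J)|$ is harmonic on $\Omega$. Since $\|zY_J\|\le e^\beta$, Lemma 2 shows that the hypothesis of Lemma 3 holds with $\Delta=C\ell^2m^{3/4}$.

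All singular values of $B(R_1)$ are at least $\Lambda-\beta$, so $\Pi(B(R_1))=0$. Lemma 3 now gives $z_*$ with $|z_*|\le R_0$ and

$$u(B(z_*))=\operatorname{tr}\Pi(B(z_*))\le\sqrt m\,\|\Pi(B(z_*))\|_{\rm HS}\le U:=C\ell(t+\ell)m^{7/8}.$$

It remains to pass from $B(z_*)$ to $\bar A_K$. We may take $U\ge\sqrt m$. Let $w=u(\bar A_K)/2$, and suppose that $w\ge U$, since otherwise we are done. Define

$$n_w(B)=\sum_j\frac w{w+s_j(B)^2}.$$

Because $w\ge u(B(z_*))$, we have $n_w(B(z_*))\le w$. By interlacing, restricting to the rows and columns in $K$ increases $n_w$ by at most $m-k$. The restricted matrix differs from $-\bar A_K$ by at most $1/\Lambda$ in norm, which changes $n_w$ by at most $1$. Thus

$$n_w(\bar A_K)\le w+m-k+1 .$$

On the other hand, the singular values of $\bar A_K$ satisfy $\sum_j(2w+s_j^2)^{-1}=1$. By Cauchy–Schwarz,

$$\sum_j\frac1{w+s_j^2}\ge1+w\sum_j\frac1{(2w+s_j^2)^2}\ge1+\frac wk .$$

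Combining the two bounds gives $w^2\le k(m-k+1)$, and (4) follows. ∎

For Corollary 1, put $t_j=N^{1/16}+32j\ell$. Since $|K_{t_j}|\le e^\ell$, some $j\le C_\varepsilon\ell$ satisfies

$$|K_{t_{j+1}}|\le(1+\varepsilon^2/16)|K_{t_j}|.$$

At $t=t_j$, the second term of (4) is at most $\varepsilon k/2$. Since $\ell\le N^{1/32}$ and $k\ge N$, the first term is at most $C_\varepsilon N^{-1/32}k=o(k)$. ∎

## Appendix F: Symmetric competition

We use the restricted invertibility theorem of Spielman and Srivastava [21] in the following form. If $P$ is a real $k\times k$ orthogonal projection of rank $n$ and $0<a<1$, then some set $K_1$ of at least $\lfloor a^2n\rfloor$ indices satisfies $P_{K_1}\succeq(1-a)^2(n/k)I$.

**Lemma 4.** *For $\alpha\in(0,1/10)$ there are $\varepsilon,c>0$ with the following property. Let $k$ be large, and let $\Gamma$ be a $k\times k$ positive semidefinite matrix with $u(\Gamma)\le\varepsilon k$. Then some set $K'$ satisfies*

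$$|K'|\ge(1-5\alpha)k,\qquad\Gamma_{K'}\succeq c\sqrt k\,I,\qquad\operatorname{tr}\Gamma_{K'}^{-2}\le1-\alpha/2 .$$

*Proof.* Take $\varepsilon\le\alpha/2$. The eigenvalues of $\Gamma$ satisfy $\sum_j(\varepsilon k+\lambda_j^2)^{-1}\le1$, so at most $\alpha k$ of them lie below $\sqrt{\alpha k/2}$. Hence $\Gamma\succeq\sqrt{\alpha k/2}\,P$ for a projection $P$ of rank at least $(1-\alpha)k$.

Restricted invertibility with $a=1-\alpha$ gives a set $K_1$ of size at least $\lfloor(1-\alpha)^3k\rfloor$ with $\Gamma_{K_1}\succeq c\sqrt k\,I$. Here $c$ depends only on $\alpha$.

Let $V=(\Gamma+\sqrt{\varepsilon k})^{-1}$, so that $\|V\|_{\rm HS}^2\le1$. Obtain $K'$ from $K_1$ by removing the indices of the $\lceil\alpha k\rceil$ longest rows of $V$. Then $|K'|\ge(1-5\alpha)k$ and $\|V_{K'}\|_{\rm HS}^2\le1-\alpha$.

By the Schur complement formula, $(\Gamma_{K'}+\sqrt{\varepsilon k})^{-1}\preceq V_{K'}$. Therefore

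$$\operatorname{tr}\Gamma_{K'}^{-2}\le(1+\sqrt\varepsilon/c)^2(1-\alpha),$$

which is at most $1-\alpha/2$ for small $\varepsilon$. ∎

*Proof of Theorem 2(i).* Choose $\alpha$ with $(1-5\alpha)(1+\delta)>1$. If $|K_{N^{1/16}}|>(1+\delta)N$, then Corollary 1 and Lemma 4 produce a set $K'$ with $|K'|>N_*$ and $\operatorname{tr}\Gamma_{K'}^{-2}\le1$. This contradicts (5).

For the Hill numbers, it suffices to treat $q<1$. Apply the bound just proved with $\delta/2$, and use $N^{1/16}\ge\ell^2$. By concavity,

$$\sum_ip_i^q\le\big((1+\delta/2)N\big)^{1-q}+Se^{-q\ell^2}. \tag{12}$$

The last term tends to zero, so $D_q(x)\le(1+\delta)N$. ∎

*Proof of Theorem 2(ii).* Apply Lemma 4, with $\alpha=\delta/10$, to a maximizing set in (5), whose excess is zero. Restrict all matrices to the resulting set $K'$, and let $k=|K'|$. For $\operatorname{Re}z\ge0$, the matrix $T=(z+\Gamma)^{-1}$ satisfies

$$\|T\|_{\rm HS}^2\le1-\alpha/2,\qquad\|T\|\le C/\sqrt k .$$

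We use sequential Gaussian conditioning, as in [22]. Fix $z$ and a coordinate vector $v_0$. Put $v_{j+1}=TGv_j$ and $p=\lceil\log^2k\rceil$. Apply Gram–Schmidt to the real and imaginary parts of $v_0,\dots,v_{p-1}$, inserting a new orthogonal direction whenever a dependence occurs. This gives orthonormal vectors $o_1,\dots,o_{2p}$, where each $o_l$ is determined by $Go_1,\dots,Go_{l-1}$.

Consequently, $\Xi=[Go_1,\dots,Go_{2p}]$ has independent standard Gaussian entries, and

$$\|v_{j+1}\|\le\|T\Xi\|\,\|v_j\|\qquad(j<p).$$

The matrix $\Xi^TT^*T\Xi$ has mean $\|T\|_{\rm HS}^2I$, and $\|T^*T\|_{\rm HS}\le C/\sqrt k$. By the Hanson–Wright inequality [23], all its entries are within $k^{-1/4}$ of their means, except with probability $Ce^{-c\sqrt k}$. On that event, $\|T\Xi\|\le1-\alpha/8$.

A union bound over $v_0$ gives $\|(TG)^j\|\le\sqrt k\,(1-\alpha/8)^j$ for $j\le p$. Hence $\|(I-TG)^{-1}\|\le C\sqrt k$, and so $s_{\min}(z-A)\ge c$.

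This last quantity is 1-Lipschitz in $z$. A net of $O(k)$ points therefore extends the bound to the half-disc $|z|\le4\sqrt k$. Outside the half-disc, it follows from $\|G\|\le3\sqrt k$, which holds with high probability. Thus $z-A-E$ is invertible whenever $\operatorname{Re}z\ge0$ and $\|E\|\le e^{-\ell}$. Equal abundances on $K'$ are robustly stable. ∎

## Appendix G: Correlated interactions

*Upper bound in Theorem 3.* Condition on $H$. Assumption (2) holds with high probability. By Corollary 1 and the argument for (12), it suffices to find $\varepsilon>0$ such that, with high probability,

$$u(\bar A_K)>\varepsilon k\quad\text{for all }K\text{ with }k=|K|\ge(1+\delta)N_\rho. \tag{13}$$

For such $K$, the number $a=d/(\sigma_0\sqrt k)$ lies in the compact interval $\mathcal I=[0,(1+\rho)/\sqrt{1+\delta}]$.

Let $\nu$ be the semicircle law on $[-2,2]$, and read $\sqrt\rho$ as $i\sqrt{|\rho|}$ when $\rho<0$. Define

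$$\Phi_\varepsilon(a)=\int\frac{1-|\rho|}{\varepsilon(1-|\rho|)+|a-\sqrt\rho\,y|^2}\,\nu(dy).$$

If $a\in\sqrt\rho\,[-2,2]$, then $\Phi_0(a)=\infty$. Otherwise, the Stieltjes transform $g=\int(a-\sqrt\rho\,y)^{-1}\nu(dy)$ is positive, decreases with $a$, and solves $a=1/g+\rho g$. Differentiating in $a$ when $\rho\ge0$, or taking real parts when $\rho<0$, gives

$$\Phi_0(a)=\frac{(1-|\rho|)g^2}{1-|\rho|g^2}.$$

This exceeds $1$ exactly when $g>1$, that is, when $a<1+\rho$. By monotone convergence and compactness, some $\varepsilon>0$ satisfies $\Phi_\varepsilon>1+\varepsilon$ throughout $\mathcal I$.

Now consider the sum in (3) for $\bar A_K$ at $u=\varepsilon k$. When $\mu=0$, it is the integral defining $\Phi_\varepsilon(a)$, with $\nu$ replaced by the empirical spectral law of $H_K/\sqrt k$, or of $iH_K/\sqrt k$ if $\rho<0$. By interlacing, a nonzero $\mu$ changes it by at most $1/(\varepsilon k)$.

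By Wigner's theorem and Gaussian concentration [19], this sum is within $\varepsilon/2$ of $\Phi_\varepsilon(a)$, uniformly in $a\in\mathcal I$, except with probability $Ce^{-ck^2}$. There are at most $S^k$ sets of size $k$, and $k\ge\ell^{32}$. A union bound proves (13).

*Lower bound.* Let $\mu=0$ and $\delta<1$, and take the first $k=\lfloor(1-\delta)N_\rho\rfloor$ species. O'Rourke and Renfrew [24, Theorem 2.10] consider a normalized elliptic matrix with finite fourth moments. They prove that its least singular value after a shift by $z$ is, almost surely for large size, bounded below uniformly over all $z$ at a fixed positive distance from the limiting ellipse.

The real semiaxis of that ellipse is $1+\rho$, while $d/(\sigma_0\sqrt k)\ge(1+\rho)/\sqrt{1-\delta}$. Hence, with high probability, $s_{\min}(z-A_K)\ge c\sigma_0\sqrt k$ for all $\operatorname{Re}z\ge0$. Equal abundances on $K$ are therefore robustly stable. ∎

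## Appendix H: Proof of Theorem 4

With high probability $\|G\|\le C\sqrt S$. Moreover, since $\|\bar A\|$ is polynomially bounded, Tao and Vu [25] give $s_{\min}(A)\ge S^{-C}$ with high probability. We can therefore apply Lemma 2 with $\ell=C\log S$, including at $W=0$.

Suppose that $XA$ is stable, $\max_ix_i=1$ and $\min_ix_i=1/\kappa$. We may assume $\kappa\le\log S$. With $z=\sqrt S/\tau$, define

$$g(\tau)=\frac{\det(zY-A)}{\det(zY-\bar A)}=\frac{\det(I-\tau XA/\sqrt S)}{\det(I-\tau X\bar A/\sqrt S)}.$$

For $\operatorname{Re}z>0$, the first assumption of the theorem gives $\|(zY-\bar A)^{-1}\|\le1/(\delta\sqrt S)$. Thus, for a small constant $\tau_0$, the function $g$ is holomorphic and has no zeros on $\{\operatorname{Re}\tau>0\}\cup\{|\tau|<3\tau_0\}$. Let $f=\log g$, with $f(0)=0$. The same resolvent bound gives $\operatorname{Re}f\le C_1S$ in the right half-plane.

*Small $\tau$.* On the circle $|\tau|=2\tau_0$, all singular values of $zY-A$ and of $zY-\bar A$ exceed $\sqrt S$, provided that $\tau_0$ is small enough. Hence $u(zY-\bar A)=0$, and Lemma 2 gives $|\operatorname{Re}f|\le C\ell^2S^{3/4}$. By the Borel–Carathéodory inequality, $|f|\le S^{4/5}$ for $|\tau|\le\tau_0$.

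*Large $\tau$.* For real $z>0$, stability implies $|\det(zY-A)|\ge|\det A|$. In addition,

$$|\det(zY-\bar A)|\le|\det\bar A|\,e^{S\kappa/(\delta\tau)}.$$

Evaluate $\psi(w,\bar A)$ at $w=\delta^5S$, and use $\log(1+y)\ge y-y^2/2$. This gives

$$\Psi(\bar A)-\log|\det\bar A|\ge\tfrac12\Big(\delta w-\frac{w^2}{2\delta^4S}\Big)=\frac{\delta^6S}4 .$$

Lemma 2 at $W=0$ now yields $\operatorname{Re}f(\tau_1)\ge c_1S$ at $\tau_1=C_2\kappa$, for suitable constants $c_1,C_2>0$.

*Comparison.* The function $\chi=f/(2C_1S-f)$ has modulus at most $1$ in the right half-plane. It has modulus at most $S^{-1/6}$ on the segment $[-i\tau_0,i\tau_0]$, and at least a positive constant at $\tau_1$. Seen from $\tau_1$, the segment has harmonic measure

$$\frac2\pi\arctan(\tau_0/\tau_1)\ge c/\kappa .$$

Since $\log|\chi|$ is subharmonic, we obtain $-C\le\log|\chi(\tau_1)|\le-(c/\kappa)\log S$. Therefore $\kappa\ge c\log S$. ∎
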